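# Exact Tensor-Train Format Tensor Completion from $O(\mu r\,d^{m/2})$ Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Li and Xia proved that an order-$m$ tensor of side $d$ and low tensor-train (TT) rank can be recovered exactly from about $d^{m/2}$ random entries. Their bound also contains powers of the rank, the condition number, the spikiness and $\log d$, with exponents that grow with $m$. We give a polynomial-time algorithm that needs only $C\mu r\,d^{m/2}$ entries, where $r$ bounds the TT ranks, $\mu$ is the incoherence and $C$ is an absolute constant. The guarantee holds for every $m\ge3$, provided $d^m\ge C$ and $\mu r\le d^{cm}$ for a small absolute constant $c>0$. It has no logarithmic factor and does not depend on the condition number. The iterates use one fixed sample and converge linearly in every entry. A reduction shows that the exponent of $r$ cannot be lowered without breaking the conjectured square-root barrier for tensors of bounded rank.

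## 1 Introduction

Tensor completion is the problem of reconstructing a low-rank array from a random sample of its entries. For a $d\times\cdots\times d$ array of order $m\ge3$, the number of parameters is linear in $d$, yet the standard polynomial-time methods use about $d^{m/2}$ entries. Barak and Moitra (2016) gave evidence, in the noisy setting, that this barrier is real. This paper concerns the factor in front of $d^{m/2}$.

For third-order tensors with $r$ orthogonal CP components, Potechin and Steurer (2017) obtained exact recovery from $rd^{3/2}\,\mathrm{polylog}(d)$ entries. For the Tucker format, the bounds of Xia and Yuan (2019) and Tong et al. (2022) involve higher powers of the rank, the condition number and $\log d$. Spectral methods give approximate recovery (Montanari and Sun, 2018). Stephan and Zhu (2024) removed the logarithms for *weak* recovery, where the output need only be correlated with the truth.

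For the TT format (Oseledets, 2011), Cai, Li and Xia (2022) analysed Riemannian gradient descent with a sequential spectral initialization. For a tensor with $d^*$ entries, largest side $\bar d$, spikiness $\nu$ and condition number $\kappa_0$, their main theorem requires

$$n\ge C_m\Big(\kappa_0^{4m-4}\nu^{m+3}r^{(5m-9)/2}\sqrt{d^*}\log^{m+2}\bar d+\kappa_0^{4m+8}\nu^{2m+2}r^{3m-3}\bar d\log^{2m+4}\bar d\Big).\tag{1}$$

Bian et al. (2025) accelerated the iteration and kept the same initialization. Budzinskiy and Zamarashkin (2021) gave local guarantees.

One can instead complete the most nearly square unfolding as a matrix, by nuclear norm minimization (Ding and Chen, 2020) or by Riemannian methods (Cai, Lu and You, 2026). This is nearly linear in $\mu r$, but it loses a factor $\sqrt d$ for odd $m$. It also loses a logarithm for every $m$, which is unavoidable for general matrices (Candès and Tao, 2010).

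### 1.1 Our Contributions

We prove that $n\ge C\mu r\sqrt{d^*}$ entries suffice for exact recovery in polynomial time (Theorem 1). We know of no earlier guarantee of this order for TT completion, for any $m\ge3$. Since $\mu\le\nu^2\kappa_0^2$, it improves every factor multiplying $\sqrt{d^*}$ in (1). It also covers incoherent tensors that are arbitrarily ill-conditioned.

| Format | Reference | Sample size | Recovery |
|---|---|---|---|
| Orthogonal CP, $m=3$ | Potechin and Steurer (2017) | $rd^{3/2}\,\mathrm{polylog}(d)$ | exact |
| Orthogonal CP, bounded rank | Stephan and Zhu (2024) | $d^{m/2}$ | weak |
| TT, treated as a matrix | Ding and Chen (2020) | $\mu r\,d^{\lceil m/2\rceil}\log(2\mu r)\log d^*$ | exact |
| TT | Cai, Li and Xia (2022) | (1) | exact |
| **TT**, $\mu r\le d^{cm}$ | **this paper** | $\mu r\,d^{m/2}$ | exact |

*Table 1: Polynomial-time guarantees for tensors of side $d$. The first two rows treat the incoherence as a constant.*

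The result has three limitations. The exponent $c$ is very small, and we claim no improvement for larger ranks. The tensor must have a balanced size, which includes all cubes. The algorithm solves semidefinite programs and has impractically large constants.

The proof separates two tasks. *Finding* a new singular direction of the residual is the expensive one. We do it with a penalized semidefinite program, which succeeds at the rate $\mu r\sqrt{d^*}$ for all relevant residuals at once. *Refining* known directions is much cheaper, so polynomial losses in $\mu r$ are affordable there. All estimates are uniform over the state of the algorithm. One sample therefore serves at every scale, and the condition number never enters.

Several ingredients come from earlier work.

- Products of two entries in one column underlie the estimators of Xia and Yuan (2019) and Stephan and Zhu (2024). Luo et al. (2026) sample such pairs by design, bound their variance by a multiple of $\mu^2r^2$, and exploit the low cost of refinement.
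- Our penalty is modelled on the Bethe Hessian (Saade et al., 2014). Lemma 9 adapts the weighted Ihara–Bass argument and non-backtracking moment method of Fan and Montanari (2017) and Benaych-Georges et al. (2020). We combine it with offset symmetrization (Liang et al., 2015).
- The use of Grothendieck's inequality follows Guédon and Vershynin (2016).
- For matrices, Cai, Lu and You (2026) work on residuals at decreasing scales, and Kelner et al. (2023) complete most rows before repairing the rest. Our repair step also borrows from expander decoding (Sipser and Spielman, 1996) and two-sided TT sketches (Kressner et al., 2023).

### 1.2 Organization of the Paper

Sections 2 and 3 set up the problem, and Section 4 gives the algorithm. Section 5 states the main theorem and derives it from two lemmas. Section 6 treats the dependence on the rank. The remaining proofs are in the appendices.

### 1.3 Notations

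All inner products of functions on a finite set are *averages*: $\langle f,g\rangle=\operatorname{avg}_xf(x)g(x)$ and $\|f\|_2^2=\langle f,f\rangle$. This also applies to matrices and tensors. A matrix acts by $(Mg)(x)=\operatorname{avg}_yM(x,y)g(y)$. Singular values, traces, the operator norm $\|M\|$ and orthogonal projectors $P_U$ refer to these inner products. Thus $\|M\|_2^2$ is the sum of the squared singular values.

We write $\|\cdot\|_\infty$ for the largest absolute entry. For coefficient vectors, $|u|$ and $u\cdot v$ are the ordinary Euclidean norm and product. The space $U\otimes V$ consists of the matrices with columns in $U$ and rows in $V$. The map $\mathrm{Trim}_\beta$ clips each entry to $[-\beta,\beta]$. The norm $\gamma_2(H)$ is the least value of $\max_x|u_x|\max_y|v_y|$ over factorizations $H(x,y)=u_x\cdot v_y$. The density of $I\subset[p]$ is $|I|/p$.

## 2 Preliminaries of TT-format Tensors

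*Separations.* Let $\mathcal T$ have size $d_1\times\cdots\times d_m$, and put $d^*=d_1\cdots d_m$. Its $i$-th separation $\mathcal T^{\langle i\rangle}$ is the matrix whose rows are indexed by the first $i$ indices. The TT ranks are $r_i=\operatorname{rank}\mathcal T^{\langle i\rangle}$. We say that $\mathcal T$ *has rank at most $\rho$* if every $r_i\le\rho$. In that case $\mathcal T(x)=G_1(x_1)\cdots G_m(x_m)$ for matrices of size at most $\rho\times\rho$. The left-orthogonal decomposition of Oseledets (2011) has this form, with all entries of the $G_i$ bounded by $\max(1,\sqrt{d^*}\|\mathcal T\|_2)$.

*Merging modes.* Call the size *balanced* if the modes can be merged into four consecutive, possibly empty, groups of sizes $D_1,\dots,D_4\le D:=(d^*)^{3/7}$ such that one of the following holds:

- *long case:* $D_2=1$ and $D_1\ge\max(D_3,D_4)$;
- *square case:* $D_1D_2=D_3D_4$.

Every cube of order $m\ge3$ is balanced. For $m=4$ take $D_j=d$. Otherwise $\lceil m/3\rceil\le3m/7$, so put $\lceil m/3\rceil$ modes in the first group and split the rest as evenly as possible between the last two.

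Put $a=D_1D_2$ and $b=D_3D_4$. In both cases $a\ge(d^*)^{1/3}$ and $a\ge\max_jD_j$. In the long case $a\le(d^*)^{3/7}$ and $b\ge(d^*)^{4/7}$.

## 3 TT-format Tensor Completion and Incoherence Condition

We observe $\mathcal T^*\ne0$ at independent uniform positions $\omega_1,\dots,\omega_n$. The tensor has rank at most $r$. It is *$\mu$-incoherent* if $\|f\|_\infty^2\le\mu r_i\|f\|_2^2$ for every $f$ in the column or row space of each $\mathcal T^{*\langle i\rangle}$. This is the definition of Cai, Li and Xia (2022). Their Lemma 2 shows that it holds with $\mu=\nu^2\kappa_0^2$. Here $\nu=\|\mathcal T^*\|_\infty/\|\mathcal T^*\|_2$, and $\kappa_0$ is the ratio of the largest to the smallest nonzero singular value over all separations.

The algorithm is given $r$ and $K:=\mu r$. In the algorithm and its analysis, tensors have the four merged modes. Let $U_j$ and $V_j$ be the column and row spaces of $\mathcal T^{*\langle j\rangle}$ for $j=1,2,3$, and put $U_0=V_4=\mathbb R$. On each of these spaces, evaluation at a point $x$ is the inner product with some $k_x$ in the space, and

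$$\|k_x\|_2\le\sqrt K.\tag{2}$$

Consequently, every $N\in U_2\otimes V_2$ satisfies

$$\|N(x,\cdot)\|_2\le\sqrt K\|N\|,\qquad\|N(\cdot,y)\|_2\le\sqrt K\|N\|,\qquad\|N\|_\infty\le K\|N\|.\tag{3}$$

Such an $N$ has rank at most $r$ as a tensor, because $U_2\subset U_1\otimes\mathbb R^{D_2}$ and $V_2\subset\mathbb R^{D_3}\otimes V_3$.

The slice $\mathcal T_{j,y}$ is obtained by fixing $x_j=y$. It is a matrix with row index $p=x_{<j}$ and column index $q=x_{>j}$, and $\mathcal T^*_{j,y}\in U_{j-1}\otimes V_j$. We use the empirical averages

$$\hat{\mathbb E}\,h=\frac1n\sum_ih(\omega_i),\qquad\hat{\mathbb E}_{j,y}\,h=\frac{D_j}n\sum_{i:\ (\omega_i)_j=y}h(\omega_i).$$

## 4 Subspace Pursuit and Slice Repair

Fix $c=10^{-5}$ and

$$\Lambda=(d^*)^c,\quad\tau=\Lambda^{-400},\quad\lambda=\Lambda^{-3300},\quad\theta=\tfrac1{100},\quad\chi=\tfrac18e^{-4},\quad C_0=16(\chi\theta)^{-2}.$$

We assume $r\le K\le\Lambda$ and keep exactly $n=\lceil CK\sqrt{d^*}\rceil$ observations. We also assume that $d^*$ exceeds a large absolute constant, so that $\Lambda$ dominates constants and powers of $\log d^*$. Since $D\le\Lambda^{42858}$ and $n\ge\Lambda^{50000}$,

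$$n\lambda^2\ge\Lambda^{500}D,\qquad\lambda^{13}<1/D.\tag{4}$$

### 4.1 The Outer Iteration

> **Algorithm 1.** Set $\mathcal T_0=0$ and $\sigma_0=2\sqrt K\max_i|\mathcal T^*(\omega_i)|$. Stop if $\sigma_0=0$. For $l=0,1,\dots$:
>
> 1. Rescale the target to $\mathcal T=\mathcal T^*/\sigma_l$ and the estimate to $\mathcal S=\mathcal T_l/\sigma_l$.
> 2. Compute $\mathcal Z=\mathrm{Pursuit}(\mathcal S)$.
> 3. Set $\mathcal T_{l+1}=\sigma_l\,\mathrm{Repair}(\mathcal S,\mathcal Z)$ and $\sigma_{l+1}=\sigma_l/\Lambda$.

Both subroutines read $\mathcal T$ only at sampled positions. Write $M=\mathcal T^{\langle2\rangle}$, an $a\times b$ matrix. We regard functions on its rows as $D_1\times D_2$ matrices and functions on its columns as $D_3\times D_4$ matrices. Their *matrix rank* refers to these shapes.

### 4.2 Subspace Pursuit

*Approximate multiplication.* For a unit function $f$ on the rows, $\mathrm{Mult}(f)$ estimates $M^\top f$. Put $\bar f=\mathrm{Trim}_{\Lambda^{1100}}(f)$ and

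$$H(y_3,y_4)=b\,\hat{\mathbb E}\big[(\mathcal T-\mathcal S)\,\bar f\,\mathbf 1\{x_3=y_3,\ x_4=y_4\}\big].$$

Let $\hat H$ be the $\|\cdot\|_2$-projection of $H$ onto $\{\gamma_2\le\sqrt{2r}\}$. Return a best approximation of $\mathcal S^{\langle2\rangle\top}f+\hat H$ of matrix rank at most $r$. For a unit function $g$ on the columns, $\mathrm{Mult}(g)$ estimates $Mg$ symmetrically.

*Detection of new directions.* Put $B=K$ in the square case and $B=K^2$ in the long case. Extract $w=\lceil C_0Ba\rceil$ *probes* from the sample, and for an $a\times b$ matrix $W$ define numbers $\xi_t(W)$ as follows.

- In the square case, the $t$-th probe is $\omega_t=(x_t,x_t')$, and $\xi_t(W)=W(x_t,x'_t)$.
- In the long case, list the columns sampled at least twice in order of first appearance. The $t$-th probe consists of the first two samples $(x_t,y_t)$ and $(x'_t,y_t)$ in the $t$-th such column, and $\xi_t(W)=W(x_t,y_t)W(x'_t,y_t)$. The algorithm fails if there are fewer than $w$ such columns.

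The routine $\mathrm{Detect}(W)$ maximizes

$$\Phi_W(u,v)=\frac1w\sum_{t=1}^w\Big[\xi_t(W)\,u(x_t)\cdot v(x'_t)-\frac\theta B\,\xi_t(W)^2\big(|u(x_t)|^2+|v(x'_t)|^2\big)\Big]\tag{5}$$

over maps $u,v:[a]\to\mathbb R^{2a}$ such that each of $|u|^2$ and $|v|^2$ has average at most $1$ and maximum at most $K$. This is a semidefinite program in their Gram matrix. The routine takes the top $128r$ unit eigenvectors of $\Gamma(x,x')=u(x)\cdot u(x')$ and returns their best approximations of matrix rank at most $600r$.

> **Algorithm 2: $\mathrm{Pursuit}(\mathcal S)$.** Let $F$ be the column space of $\mathcal S^{\langle2\rangle}$. Repeat $625r+1$ times:
>
> 1. For an orthonormal basis $(f_i)$ of $F$, set $Z=\sum_if_i\otimes\mathrm{Mult}(f_i)$.
> 2. Let $(g_i)$ be the right singular vectors of $Z$ with singular value above $\tau$. Set $L=\sum_i\mathrm{Mult}(g_i)\otimes g_i$.
> 3. Add to $F$ the vectors $\mathrm{Mult}(g_i)$ and, for each power of two $s\in[\Lambda^{-290},2]$, the outputs of $\mathrm{Detect}\big(\mathrm{Trim}_K((M-L)/s)\big)$.
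>
> Perform step 1 once more and return $Z$ as a tensor $\mathcal Z$.

### 4.3 Slice Repair

*Fitting a slice.* Given an estimate $\mathcal X$ and a slice $(j,y)$, put $\|h\|_\pi^2=\|h\|_2^2+\hat{\mathbb E}_{j,y}h^2$ for functions on that slice. Minimize $\|\alpha\|_\pi+\|\beta\|_\pi$ over matrices $Y$, functions $\alpha(p)$ and $\beta(q)$, and vectors $f_p,g_q$ of $\|\cdot\|_2$-norm at most $\sqrt K$. The constraints are that $Y$ agrees with the observed entries of $\mathcal T_{j,y}$ and that, for all $p,q$,

$$\big|Y(p,q)-(\mathcal X^{\langle j\rangle\top}f_p)(q)\big|\le\beta(q),\qquad\big|Y(p,q)-(\mathcal X^{\langle j-1\rangle}g_q)(p)\big|\le\alpha(p).\tag{6}$$

For $j=4$, omit the first inequality and set $\beta=0$. For $j=1$, omit the second and set $\alpha=0$. This program is convex. Denote an optimal $Y$ by $Y_{j,y}$.

*Assembling the slices.* For a threshold $\eta$ and $j=1,2,3$, let $\hat U_j\Sigma_j\hat V_j^\top$ be the part of the SVD of $\mathcal X^{\langle j\rangle}$ with singular values above $\eta$. Put $\hat U_0=\hat V_4=1$ and $G_j(y)=\hat U_{j-1}^\top Y_{j,y}\hat V_j$. Define

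$$\mathcal X^+(x)=G_1(x_1)\Sigma_1^{-1}G_2(x_2)\Sigma_2^{-1}G_3(x_3)\Sigma_3^{-1}G_4(x_4).\tag{7}$$

A product through a zero-dimensional space is zero.

> **Algorithm 3: $\mathrm{Repair}(\mathcal S,\mathcal Z)$.** Put $\mathcal Z_0=\mathcal Z$ and $\eta_k=\Lambda^{4k-53}$. For $k=0,\dots,12$:
>
> 1. Set $\mathcal X=\mathcal S+\mathrm{Trim}_1(\mathcal Z_k-\mathcal S)$ and fit all slices.
> 2. Let $\mathcal Z_{k+1}$ be (7) with threshold $300K^{3/2}\eta_k$.
>
> Return $\mathcal Z_{13}$.

Each outer iteration uses $\mathrm{poly}(d^*)$ SVDs and convex programs of size $\mathrm{poly}(d^*)$, with exponents independent of $m$. We count these as polynomial-time operations on real numbers. The bounds below have enough slack to allow feasible solutions within $1/d^*$ of the optimal values.

## 5 Exact Recovery and Convergence Analysis

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal T^*$ be a $\mu$-incoherent tensor of order $m\ge3$ with TT ranks at most $r$. Suppose its size is balanced, for instance $d\times\cdots\times d$, and that $d^*\ge C$ and $\mu r\le(d^*)^c$. If*

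$$n\ge C\mu r\sqrt{d^*},$$

*then with probability at least $1-\exp(-(d^*)^c/2)$, the iterates of Algorithm 1 satisfy*

$$\|\mathcal T_l-\mathcal T^*\|_\infty\le2^{-l}\|\mathcal T^*\|_\infty\qquad\text{for all }l\ge0.$$

Recovery is exact in the same sense as in Cai, Li and Xia (2022): one finite sample yields a sequence converging linearly to $\mathcal T^*$. In their parameters, $C\kappa_0^2\nu^2r\sqrt{d^*}$ entries suffice when $\kappa_0^2\nu^2r\le(d^*)^c$. For $m=3$, the leading term of (1) is $\kappa_0^8\nu^6r^3\sqrt{d^*}\log^5\bar d$.

Other sizes reduce to cubes. Repeat each index of mode $j$ exactly $\lfloor\bar d/d_j\rfloor$ times and pad with zeros to length $\bar d$. This preserves the ranks and multiplies $\mu$ by at most $2^m$. Each uniform observation of the new tensor can be simulated from at most one observation of the old. Hence $C2^m\mu r\,\bar d^{m/2}$ entries suffice when $\bar d^m\ge C$ and $2^m\mu r\le\bar d^{cm}$. For comparable sides, this is $O_m(\mu r\sqrt{d^*})$.

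The theorem follows from one lemma for each subroutine. Both assume its hypotheses. Call $(\mathcal T,\mathcal S)$ *admissible* if $\mathcal T$ is a positive multiple of $\mathcal T^*$, $\mathcal S$ has rank at most $r$, and $\|\mathcal T-\mathcal S\|_\infty\le1$. An event has *overwhelming probability* if it fails with probability at most $(d^*)^{O(1)}2^{-\Lambda}$.

### 5.1 Accuracy of Subspace Pursuit

**Lemma 2.** *With overwhelming probability, the following holds for every admissible pair. If $\mathcal Z=\mathrm{Pursuit}(\mathcal S)$, then*

$$\mathcal Z-\mathcal T\text{ has rank at most }\Lambda^5\qquad\text{and}\qquad\|\mathcal Z-\mathcal T\|_2\le\Lambda^{-285}.\tag{8}$$

### 5.2 Entrywise Contraction by Slice Repair

**Lemma 3.** *With overwhelming probability, the following holds for every admissible pair and every $\mathcal Z$ satisfying (8). The tensor $\mathrm{Repair}(\mathcal S,\mathcal Z)$ has rank at most $r$ and is within $1/\Lambda$ of $\mathcal T$ in every entry.*

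*Proof of Theorem 1.* The events of Lemmas 2, 3 and 8 hold together with probability at least $1-e^{-\Lambda/2}$. By (2) and Lemma 8(i),

$$\|\mathcal T^*_{1,y}\|_\infty^2\le K\|\mathcal T^*_{1,y}\|_2^2\le2K\,\hat{\mathbb E}_{1,y}(\mathcal T^*)^2\le\sigma_0^2$$

for all $y$, so the first pair is admissible. Lemmas 2 and 3 hold simultaneously for all admissible pairs, including those that depend on the sample. By induction, $\mathcal T_l$ has rank at most $r$ and $\|\mathcal T_l-\mathcal T^*\|_\infty\le\sigma_l$. Finally, $\sigma_l\le2\Lambda^{1/2-l}\|\mathcal T^*\|_\infty\le2^{-l}\|\mathcal T^*\|_\infty$ for $l\ge1$. ∎

## 6 Conditional Optimality of the Rank Dependence

**Proposition 4.** *Let $t$ divide $d$. Suppose an algorithm completes every $\mu_0r_0$-incoherent tensor of size $d\times\cdots\times d$ and rank at most $t+r_0$ from $n$ entries, with probability at least $p$. Then, with polynomial overhead, every $\mu_0$-incoherent tensor of size $(d/t)\times d\times\cdots\times d\times(d/t)$ and rank at most $r_0$ can be completed from $\lceil2n/t^2\rceil$ entries, with probability at least $p-e^{-n/(3t^2)}$.*

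*Proof.* Divide the first and last modes of the cube into $t$ equal parts each. Put the unknown tensor in block $(1,1)$, all-ones tensors in the other diagonal blocks, and zeros elsewhere.

Every separation is block diagonal, so its rank lies between $t$ and $t+r_0$. Its column and row spaces satisfy $\|f\|_\infty^2\le t\mu_0r_0\|f\|_2^2$. The cube is therefore $\mu_0r_0$-incoherent.

To simulate $n$ observations of the cube, we need $\mathrm{Binomial}(n,t^{-2})$ observations of the unknown tensor. Chernoff's inequality finishes the proof. ∎

The smaller tensor has $d_0^*=d^m/t^2$ entries. Suppose that $O(r^{1-\varepsilon}d^{m/2})$ entries sufficed at bounded incoherence for $r\asymp d^\gamma$, with fixed small $\varepsilon,\gamma>0$. Then tensors of the smaller size, with bounded rank and incoherence, could be completed from $O(d^{-\varepsilon\gamma}\sqrt{d_0^*})$ entries. Thus the exponent of $r$ in Theorem 1 is optimal if the square-root barrier holds for noiseless tensors of these nearly cubic sizes. That barrier is a conjecture, and we claim no unconditional lower bound.

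## Appendix A. Proofs of Main Lemmas

### A.1 Proof of Lemma 2

We work on the events of Lemmas 10 and 11.

*Step 1: ranks.* Throughout Algorithm 2, $F$ is spanned by $O(r^2\log\Lambda)\le\Lambda^3$ vectors of matrix rank at most $600r$. Their columns span a subspace of $\mathbb R^{D_1}$ of dimension at most $600\Lambda^4$. In any one round, the rows of the matrices $\mathrm{Mult}(f_i)$ span a subspace of $\mathbb R^{D_4}$ of dimension at most $\Lambda^4$, and each $g_i$ is a linear combination of these matrices.

Hence every argument of $\mathrm{Mult}$ has matrix rank at most $\Lambda^5$, and Lemma 10 applies. The tensors $Z$ and $L$ have rank at most $600\Lambda^4$.

*Step 2: the residual is close to $U_2\otimes V_2$.* Fix a round. Let $G=\operatorname{span}(g_i)$ and $Q=I-P_{V_2}$, so that $MQ=0$. Since $F$ contains the column space of $\mathcal S^{\langle2\rangle}$, admissibility and Lemma 10 give

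$$\|(I-P_F)M\|\le1,\qquad\|Z-P_FM\|_2\le\Lambda^{3/2}\Lambda^{-1000}\le\tau^2.\tag{9}$$

It follows that $\dim G\le r$ and $\|P_FM(I-P_G)\|\le2\tau$. We also have $\|ZQ\|\le\tau^2$, while $\|Zg\|_2\ge\tau\|P_Gg\|_2$ for all $g$. Thus $\|P_GQ\|\le\tau$. Consequently,

$$M(I-P_G)Q=P_FM(I-P_G)Q-(I-P_F)MP_GQ$$

has operator norm at most $3\tau$. Its rank is at most $r$. Define

$$N=M(I-P_G)P_{V_2}\in U_2\otimes V_2,\qquad E=M-L-N=(MP_G-L)+M(I-P_G)Q.$$

Lemma 10 gives $\|MP_G-L\|_2\le\sqrt r\,\Lambda^{-1000}$. Therefore

$$\|N\|\le2,\qquad\|P_FN\|\le2\tau,\qquad\|E\|_2\le4\sqrt r\,\tau.\tag{10}$$

Since $M-N\in U_2\otimes V_2$, the tensor $E$ has rank at most $r+600\Lambda^4\le\Lambda^5$.

*Step 3: progress.* Suppose $\|N\|>\Lambda^{-290}$. One of the scales tried satisfies $s/2\le\|N\|\le s$, and $\|E/s\|_2\le\Lambda^{-48}$ by (10). Lemma 11 gives an output $f$ with $\|f\|_2\le1$ and $\|N^\top f\|_2\ge s/24$. For $f'=(I-P_F)f$,

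$$s\|P_{U_2}f'\|_2\ge\|N^\top f'\|_2\ge s/24-2\tau\ge s/25.$$

The enlarged space contains the orthogonal sum of $F$ and $\operatorname{span}(f')$, and $\|f'\|_2\le1$. So $\operatorname{tr}(P_FP_{U_2})$ increases by at least $1/625$.

*Step 4: conclusion.* This trace never decreases and lies in $[0,r]$. Some round therefore has $\|N\|\le\Lambda^{-290}$. In that round $\|M-L\|_2\le\Lambda^{-289}$, and the column space of $L$ is added to $F$. From then on $\|(I-P_F)M\|_2\le\Lambda^{-289}$. Together with (9) and Step 1, this proves (8). ∎

### A.2 Proof of Lemma 3

We work on the event of Lemma 8. Put $\gamma_k=\lambda^k\eta_0^2\le\eta_k^2$. We show by induction that there are sets $I_j\subset[D_j]$ of density at most $\gamma_k$ such that

$$|\mathcal Z_k(x)-\mathcal T(x)|\le\eta_k\quad\text{whenever }x_j\notin I_j\text{ for all }j.\tag{11}$$

For $k=0$, this follows from (8) and Lemma 5, since $\Lambda^{20}\Lambda^{212}\Lambda^{-285}=\eta_0$.

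Assume (11) for some $k\le12$. By admissibility, trimming increases no entrywise error and gives $\|\mathcal X-\mathcal T\|_\infty\le2$. Let $I'_j$ be the set of $y$ such that $\hat{\mathbb E}_{j,y}\mathbf 1\{x_i\in I_i\}>2\eta_k^2$ for some $i\ne j$. By Lemma 8(ii) and Markov's inequality, its density is at most

$$3\lambda^2\gamma_k\eta_k^{-4}\le\gamma_{k+1}.$$

Lemma 6 gives $\|\mathcal X-\mathcal T\|_2\le5\eta_k$, and $\|Y_{j,y}-\mathcal T_{j,y}\|_2\le300K^{3/2}\eta_k$ for $y\notin I'_j$. By Lemma 7, $\mathcal Z_{k+1}$ has rank at most $r$. The same lemma bounds its error outside the sets $I'_j$ by $31500K^{7/2}\eta_k\le\eta_{k+1}$. This completes the induction.

By (4), $\gamma_{13}<1/D$, so the final sets are empty. Since $\eta_{13}=1/\Lambda$, the lemma follows. ∎

## Appendix B. Technical Lemmas

Here $\mathcal T$ denotes a positive multiple of $\mathcal T^*$.

### B.1 Lemmas Concerning TT Format

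**Lemma 5.** *Let $\mathcal E$ have rank at most $\rho$, and let $\gamma>0$. There are sets $I_j\subset[D_j]$ of density at most $\gamma$ such that $|\mathcal E(x)|\le\rho^4\gamma^{-2}\|\mathcal E\|_2$ whenever all $x_j\notin I_j$.*

**Lemma 6.** *Assume the conclusion of Lemma 8(i). Suppose that $\|\mathcal X-\mathcal T\|_\infty\le2$, and that $|\mathcal X(x)-\mathcal T(x)|\le\eta$ whenever all $x_i\notin I_i$, where each $I_i$ has density at most $\eta^2$. Then $\|\mathcal X-\mathcal T\|_2\le5\eta$. If also $\hat{\mathbb E}_{j,y}\mathbf 1\{x_i\in I_i\}\le2\eta^2$ for all $i\ne j$, then*

$$\|Y_{j,y}-\mathcal T_{j,y}\|_2\le300K^{3/2}\eta.$$

**Lemma 7.** *Suppose $\|\mathcal X-\mathcal T\|_2\le\eta$, and form (7) with threshold $\eta$. Then $\mathcal X^+$ has rank at most $r$. If $\|Y_{j,x_j}-\mathcal T_{j,x_j}\|_2\le\eta$ for $j=1,\dots,4$, then $|\mathcal X^+(x)-\mathcal T(x)|\le105K^2\eta$.*

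### B.2 Concentration Inequalities

**Lemma 8.** *The following statements hold with overwhelming probability.*

*(i) For all $j,y$, we have $\hat{\mathbb E}_{j,y}1\le2$, and $\hat{\mathbb E}_{j,y}H^2\ge\frac12\|H\|_2^2$ for all $H\in U_{j-1}\otimes V_j$.*

*(ii) For all $i\ne j$ and all $I\subset[D_i]$, if $I$ has density $\gamma$, then $\operatorname{avg}_y\big(\hat{\mathbb E}_{j,y}\mathbf 1\{x_i\in I\}-\gamma\big)^2\le\lambda^2\gamma$.*

**Lemma 9.** *Let $(x_t,x'_t,\xi_t)$, $t\le w$, be i.i.d., with $(x_t,x'_t)$ uniform on $[a]^2$ and*

$$|\xi_t|\le B,\qquad\mathbb E[\xi_t^2\mid x_t]\le B,\qquad\mathbb E[\xi_t^2\mid x'_t]\le B.\tag{12}$$

*Suppose $B\ge1$, $Ba\le w\le a^2$ and $B(\log a+2)\le\sqrt a$. Put $\zeta=\sqrt{Ba/w}$, and let $\epsilon_t$ be independent uniform signs. With probability at least $1-1/a$, all $f,g:[a]\to\mathbb R$ satisfy*

$$\frac1w\sum_t\epsilon_t\xi_tf(x_t)g(x'_t)\le\frac\zeta{2\chi}\big(\|f\|_2^2+\|g\|_2^2\big)+\frac{\chi\zeta}{Bw}\sum_t\xi_t^2\big(f(x_t)^2+g(x'_t)^2\big).$$

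### B.3 Lemmas for Subspace Pursuit

**Lemma 10.** *With overwhelming probability, for every admissible pair and all unit $f,g$ of matrix rank at most $\Lambda^5$,*

$$\|\mathrm{Mult}(f)-M^\top f\|_2\le\Lambda^{-1000},\qquad\|\mathrm{Mult}(g)-Mg\|_2\le\Lambda^{-1000}.$$

**Lemma 11.** *With overwhelming probability, the probes exist and the following holds. Let $N\in U_2\otimes V_2$ be arbitrary with $1/2\le\|N\|\le1$. Let $E$ be any tensor of rank at most $\Lambda^5$ with $\|E\|_2\le\Lambda^{-48}$. Then some output $f$ of $\mathrm{Detect}(\mathrm{Trim}_K(N+E))$ satisfies $\|f\|_2\le1$ and $\|N^\top f\|_2\ge1/24$.*

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma 5

By the TT decomposition, the mode-$j$ fibers of $\mathcal E$ span a space of dimension at most $\rho^2$. Let $\ell_j(y)$ be the norm of evaluation at $y$ on that space. Then $\operatorname{avg}_y\ell_j(y)^2\le\rho^2$. Since $\mathcal E$ lies in the tensor product of the four spaces,

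$$|\mathcal E(x)|\le\|\mathcal E\|_2\prod_{j=1}^4\ell_j(x_j).$$

Take $I_j=\{y:\ell_j(y)^2>\rho^2/\gamma\}$. ∎

### C.2 Proof of Lemma 6

Call a partial index *good* if none of its coordinates lies in the corresponding set $I_i$. We have $\|\mathcal X-\mathcal T\|_2^2\le\eta^2+4\cdot4\eta^2=17\eta^2$.

Let $e(p)$ be the norm of row $p$ of $(\mathcal X-\mathcal T)^{\langle j-1\rangle}$, and let $e'(q)$ be the norm of column $q$ of $(\mathcal X-\mathcal T)^{\langle j\rangle}$. Set $e=0$ if $j=1$, and $e'=0$ if $j=4$. The squares of these functions average at most $17\eta^2$. They are at most $17\eta^2$ at good indices and at most $4$ elsewhere. Hence

$$\|e\|_\pi^2,\ \|e'\|_\pi^2\le17\eta^2+34\eta^2+24\eta^2\le(9\eta)^2.$$

The choice $Y=\mathcal T_{j,y}$ is feasible with $\alpha=\sqrt Ke$ and $\beta=\sqrt Ke'$. Indeed, take $f_p=k_{(p,y)}\in U_j$ and $g_q=k_{(y,q)}\in V_{j-1}$ from (2). For an optimal solution, the functions $\alpha'=\alpha+\sqrt Ke$ and $\beta'=\beta+\sqrt Ke'$ therefore satisfy

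$$\|\alpha'\|_\pi+\|\beta'\|_\pi\le36\sqrt K\eta.$$

Replace $\mathcal X$ by $\mathcal T$ in (6). This shows that each row of $Y$ is pointwise within $\beta'$ of an element of $V_j$, and each column is pointwise within $\alpha'$ of an element of $U_{j-1}$. Write $P=P_{U_{j-1}}$ and $Q=P_{V_j}$. By (2),

$$|(Y-YQ)(p,q)|\le\beta'(q)+\sqrt K\|\beta'\|_2,\qquad|(Y-PY)(p,q)|\le\alpha'(p)+\sqrt K\|\alpha'\|_2.$$

Applying (2) again gives $|((Y-PY)Q)(p,q)|\le\sqrt K\alpha'(p)+K\|\alpha'\|_2$. Since $Y-PYQ=(Y-YQ)+(Y-PY)Q$ and $\|1\|_\pi\le\sqrt3$,

$$\|Y-PYQ\|_\pi\le3K\big(\|\alpha'\|_\pi+\|\beta'\|_\pi\big)\le108K^{3/2}\eta.$$

The matrix $H=PYQ-\mathcal T_{j,y}$ lies in $U_{j-1}\otimes V_j$ and equals $PYQ-Y$ at observed positions. Lemma 8(i) gives $\|H\|_2\le108\sqrt2K^{3/2}\eta$. The triangle inequality finishes the proof. ∎

### C.3 Proof of Lemma 7

By Weyl's inequality, each $\Sigma_j$ has size at most $r$. This proves the rank bound.

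Fix $x$. Let $t_j=\mathcal T(x_1,\dots,x_j,\cdot)\in V_j$, and define

$$z_j^\top=G_1(x_1)\Sigma_1^{-1}\cdots G_j(x_j),\qquad\varepsilon_j=|z_j-\hat V_j^\top t_j|.$$

Then $\varepsilon_1\le\eta$ and $\varepsilon_4=|\mathcal X^+(x)-\mathcal T(x)|$.

For $j\le3$, put $\Delta=(\mathcal T-\mathcal X)^{\langle j\rangle}$, $v=\Sigma_j^{-1}z_j$ and $\varepsilon'=\varepsilon_j+2\sqrt K\eta$. By (2), $t_j=\mathcal T^{\langle j\rangle\top}k$ for some $k$ with $\|k\|_2\le\sqrt K$. The vector

$$\Sigma_j^{-1}\hat V_j^\top t_j=\hat U_j^\top k+\Sigma_j^{-1}\hat V_j^\top\Delta^\top k$$

has norm at most $2\sqrt K$, so $\eta|v|\le\varepsilon'$. Now consider

$$h=\mathcal T^{\langle j\rangle\top}\hat U_jv-t_j=\Delta^\top\hat U_jv+\hat V_j(z_j-\hat V_j^\top t_j)-(I-\hat V_j\hat V_j^\top)t_j.$$

The last term has norm at most $2\sqrt K\eta$, because $\|\mathcal T^{\langle j\rangle}(I-\hat V_j\hat V_j^\top)\|\le2\eta$. Thus $\|h\|_2\le2\varepsilon'$. Since $h\in V_j$, we get $\|h\|_\infty\le2\sqrt K\varepsilon'$. Finally,

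$$z_{j+1}-\hat V_{j+1}^\top t_{j+1}=\hat V_{j+1}^\top\Big[(Y_{j+1,x_{j+1}}-\mathcal T_{j+1,x_{j+1}})^\top\hat U_jv+h(x_{j+1},\cdot)\Big].$$

Hence $\varepsilon_{j+1}\le3\sqrt K(\varepsilon_j+2\sqrt K\eta)$. This gives $\varepsilon_2\le9K\eta$, $\varepsilon_3\le33K^{3/2}\eta$ and $\varepsilon_4\le105K^2\eta$. ∎

### C.4 Proof of Lemma 8

We use two bounds from Tropp (2012).

- A sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$, with mean $I$, has an eigenvalue below $1/2$ with probability at most $pe^{-1/(8R)}$.
- Let $X_i$ be independent centered $p\times q$ matrices of norm at most $R$. Suppose $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $v$. Then $\sum X_i$ has norm above $s$ with probability at most $(p+q)\exp(-s^2/(2v+2Rs/3))$.

(i) Express the form $H\mapsto\hat{\mathbb E}_{j,y}H^2$ in an orthonormal basis of $U_{j-1}\otimes V_j$. By (2), the first bound applies with $p\le r^2$ and $R=K^2D/n$. Chernoff's inequality gives $\mathbb P(\hat{\mathbb E}_{j,y}1>2)\le e^{-n/(3D)}$.

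(ii) Let $A(y,x)=D_iD_j\,\hat{\mathbb E}\mathbf 1\{x_j=y,\ x_i=x\}$. In orthonormal coordinates, $A$ is the average of $n$ independent matrices $\sqrt{D_iD_j}\,e_ye_x^\top$. The second bound applies to $A-\mathbb EA$ with $R=2D/n$ and $v=D/n$. So $\|A-\mathbb EA\|\le\lambda$, except with probability $2De^{-n\lambda^2/(4D)}$. Now apply $A-\mathbb EA$ to the indicator of $I$.

A union bound and (4) complete the proof. ∎

### C.5 Proof of Lemma 9

Form a bipartite multigraph on two copies of $[a]$. Edge $t$ joins $x_t$ to $x'_t$ and has weight $h_t=\chi\zeta\epsilon_t\xi_t/B$, so $|h_t|\le\chi$. On oriented edges, let $J(e,e')=1$ if $e'$ starts where $e$ ends and is not the reversal of $e$, and let $J(e,e')=0$ otherwise. Let $H$ be the diagonal matrix of weights. In this proof, matrix products and norms are unnormalized.

*Step 1: $JH$ has spectral radius below one.* Define

$$S(x,x')=w\chi^{-2}\,\mathbb E\big[h_1^2\mathbf 1\{(x_1,x'_1)=(x,x')\}\big]=\frac{\mathbb E[\xi_1^2\mid x_1=x,\ x_1'=x']}{Ba}.$$

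By (12), the entries of $S$ are at most $B/a$, and its row and column sums are at most $1$.

Put $\ell=\lceil\log a\rceil$ and $A=H(JH)^{\ell-1}$. Expand $\mathbb E\|A\|_{\rm F}^2$ over edge labels and vertex sequences. Each term corresponds to a closed walk of length $2\ell$, made of one non-backtracking walk followed by the reversal of another. Because of the signs, the term vanishes unless every edge used is used at least twice.

In a remaining term, the distinct edges form a connected multigraph with at most $\ell$ edges. Let $k$ be its number of edges outside a spanning tree. Only the two endpoints of the non-backtracking walks can have degree one. Since $\sum_v(\deg v-2)=2k-2$, every degree is at most $2k+2$.

Call the walk, up to renaming its vertices and edge labels, a *shape*. Each step follows one of at most $2k+2$ known edges, or a new edge to a new vertex, or a new edge to a known vertex. The last option occurs $k$ times, each with at most $\ell+1$ destinations. So there are at most $(2k+4)^{2\ell}(\ell+1)^k$ shapes.

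Fix a shape and its vertices. By independence, summing over distinct edge labels contributes at most $\chi^{2\ell}\prod_{\text{edges}}S$. Bound the $k$ non-tree factors by $B/a$, and sum over vertices from the leaves of the tree to its root. The shape then contributes at most $2a\chi^{2\ell}(B/a)^k$.

We have $(\ell+1)B/a\le a^{-1/2}\le e^{-\ell/4}$, and $(2k+4)e^{-k/8}\le8$ for all $k\ge0$. Therefore

$$\mathbb E\|A\|_{\rm F}^2\le2a\chi^{2\ell}\sum_{k=0}^\ell\big((2k+4)e^{-k/8}\big)^{2\ell}\le2a^{3/2}(8\chi)^{2\ell}\le2a^{-13/2}.$$

Since $(JH)^\ell=JA$ and $\|J\|\le2w\le2a^2$, it follows that $\mathbb E\|(JH)^\ell\|^2\le8a^{-5/2}\le1/a$. By Markov's inequality, the spectral radius is below one with probability at least $1-1/a$.

*Step 2: a positive quadratic form.* Assume this event. For $s\in[0,1]$ and a vector $z$ on the $2a$ vertices, put

$$Q_s(z)=|z|^2+\sum_t\frac{s^2h_t^2(z_{x_t}^2+z_{x'_t}^2)-2sh_tz_{x_t}z_{x'_t}}{1-s^2h_t^2}.$$

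Suppose $z\ne0$ is in the kernel of the matrix of $Q_s$. For an edge $e$ oriented from $x$ to $y$, define

$$\psi(e)=\frac{z_y-sh_ez_x}{1-s^2h_e^2}.$$

The kernel equations say that $z_x=\sum_{e\text{ leaving }x}sh_e\psi(e)$, so $\psi\ne0$. Direct substitution gives $\psi(e)=z_y-sh_e\psi(\bar e)$, where $\bar e$ is the reversal of $e$. Together these give $\psi=sJH\psi$, which contradicts Step 1.

Thus every $Q_s$ is nondegenerate. As $Q_0$ is positive definite, so is $Q_1$. Use $h=(h-h^3)/(1-h^2)$ and $(h^2+|h|^3)/(1-h^2)\le2h^2$ for $|h|\le1/2$ to obtain

$$2\sum_th_tz_{x_t}z_{x'_t}\le|z|^2+2\sum_th_t^2(z_{x_t}^2+z_{x'_t}^2).$$

Take $z=(f,g)$ and divide by $2w\chi\zeta/B$. ∎

### C.6 Proof of Lemma 10

By symmetry it suffices to treat $f$. Put $\beta=\Lambda^{1100}$. We first show that, with overwhelming probability,

$$\big|(\hat{\mathbb E}-\operatorname{avg})\big[\mathcal R(x)\,\bar f(x_1,x_2)\,s(x_3)\,s'(x_4)\big]\big|\le\beta\lambda\tag{13}$$

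for all $\mathcal R$ of rank at most $2r$ with $\|\mathcal R\|_\infty\le1$, all $f$ as in the lemma, and all sign vectors $s,s'$.

Each of $\mathcal R$ and $f$ has a decomposition with at most $4\Lambda^{10}D$ parameters, each bounded by $\sqrt{d^*}$. Rounding these parameters shows that each family has an entrywise $(1/d^*)$-net of size at most $\exp(\Lambda^{11}D)$. There are at most $4^D$ pairs of sign vectors.

For fixed net points and signs, Hoeffding's inequality bounds the probability of a deviation above $\beta\lambda/2$ by $2e^{-n\lambda^2/8}$. The union bound is overwhelming by (4). Passing from the nets to arbitrary points adds at most $2(\beta+1)/d^*\le\beta\lambda/2$. This proves (13).

Now take $\mathcal R=\mathcal T-\mathcal S$ and $H_0=\mathcal R^{\langle2\rangle\top}\bar f$. This matrix has rank at most $2r$ and entries bounded by $1$. We use two standard inequalities:

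$$\gamma_2(X)\le\sqrt{\operatorname{rank}X}\,\|X\|_\infty,\qquad\langle Y,X\rangle\le2\gamma_2(X)\max_{s,s'}\langle Y,s\otimes s'\rangle.$$

The first is from Linial et al. (2007), and the second is Grothendieck's inequality. The first puts $H_0$ in the convex set onto which $H$ is projected. The second and (13) then give

$$\|\hat H-H_0\|_2^2\le\langle H-H_0,\hat H-H_0\rangle\le4\sqrt{2r}\,\beta\lambda\le6\sqrt r\,\Lambda^{-2200}.$$

Trimming $f$ changes $\mathcal R^{\langle2\rangle\top}f$ by at most $\operatorname{avg}|f-\bar f|\le1/\beta$ in each entry. Since $M^\top f$ has matrix rank at most $r$, the final truncation at most doubles the error. The total is below $\Lambda^{-1000}$. ∎

### C.7 Proof of Lemma 11

We use the bound $\mathbb P(X\ge R)\le2^{-R}$ for a binomial variable $X$ and $R\ge6\,\mathbb EX$.

*Step 1: reduction to independent probes.* In the square case, the probes are independent and uniform, and they exist once $C\ge C_0$.

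In the long case $n\le b$. The expected number of columns sampled at least twice is at least

$$b\binom n2b^{-2}(1-1/b)^{n-2}\ge\frac{n^2}{8b}\ge\frac{C^2K^2a}8.$$

The indicators of these events are negatively associated, so Chernoff's inequality applies (Dubhashi and Ranjan, 1998). For large $C$, at least $n^2/(16b)\ge w$ such columns exist, except with probability $e^{-n^2/(64b)}$.

Condition on which samples share a column. Then $y_1,\dots,y_w$ are uniform without replacement, and the row indices are independent and uniform. This list can be generated from an i.i.d. list by redrawing a column, uniformly among unused ones, whenever it has already been used. Each redraw has conditional probability at most $w/b\le\Lambda^{-10}$.

Thus, in both cases, there is an i.i.d. uniform list of *ideal* probes that, with overwhelming probability, differs from the actual list in at most $\Lambda^{-9}w$ places. Since $w\ge D_j$, with overwhelming probability each value of $x_j$ also occurs in at most $2\Lambda w/D_j$ ideal probes, for every $j$. Let $\Phi^\circ$ denote (5) evaluated on the ideal probes.

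*Step 2: a fixed signal.* Let $\mathcal N=\{N\in U_2\otimes V_2:1/2\le\|N\|\le1\}$, and fix $N_0\in\mathcal N$. By (3), the ideal variables $\xi_t(N_0)$ satisfy (12). In the long case, for example,

$$\mathbb E[\xi_t^2\mid x_t=x]=\operatorname{avg}_yN_0(x,y)^2\|N_0(\cdot,y)\|_2^2\le K^2.$$

Their conditional mean given $(x_t,x'_t)$ is $A(x_t,x'_t)$, where $A=N_0$ in the square case and $A=N_0N_0^\top$ in the long case. In either case $\|A\|\ge1/4$.

Write the summand in (5) as $\phi_t-\psi_t$, where $\psi_t$ is the penalty. For feasible $u,v$ with coordinate functions $u_k,v_k$,

$$\mathbb E\phi_t=A[u,v]:=\sum_k\langle u_k,Av_k\rangle,\qquad\mathbb E\psi_t\le2\theta,\qquad|\phi_t-\psi_t|\le2BK.$$

Let $X=\sup_{u,v}\big(\Phi^\circ_{N_0}(u,v)-A[u,v]\big)$. Introduce an independent copy of the probes, marked by primes. Jensen's inequality and random exchange of the two copies give

$$\mathbb EX\le2\theta+\mathbb E\sup_{u,v}\frac1w\sum_t(\phi_t-\phi'_t-\psi_t-\psi'_t)\le2\theta+2\,\mathbb E\sup_{u,v}\frac1w\sum_t(\epsilon_t\phi_t-\psi_t).$$

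Our choice of $C_0$ ensures $\zeta\le\chi\theta/4$. On the event of Lemma 9, summing its inequality over the coordinates bounds the last supremum by $\theta/4$. Off that event, the supremum is at most $BK$. Hence

$$\mathbb EX\le2\theta+\theta/2+2BK/a\le3\theta.$$

A top singular pair $(u^*,v^*)$ of $A$ is feasible by (2), and its expected objective is at least $1/4-2\theta$. Changing one probe changes $X$, or this objective, by at most $4BK/w$. The bounded differences inequality therefore gives

$$X\le4\theta,\qquad\Phi^\circ_{N_0}(u^*,v^*)\ge1/4-3\theta,\tag{14}$$

except with probability $2\exp(-\theta^2w/(8B^2K^2))$.

The set $\mathcal N$ has a $\Lambda^{-8}$-net in operator norm with at most $(3\Lambda^8)^{r^2}$ points. Since $w\ge\Lambda^{33333}$, with overwhelming probability (14) holds at every net point. The rest of the argument is deterministic.

*Step 3: all signals and perturbations.* Given $N$ and $E$, choose a nearest net point $N_0$ and put $W=\mathrm{Trim}_K(N+E)$. Apply Lemma 5 to $E$ with $\gamma=\Lambda^{-10}$. Outside the exceptional slices, $|E|\le\Lambda^{-8}$, so (3) gives $|W-N_0|\le2\Lambda^{-7}$ there.

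By Step 1, at most $9\Lambda^{-9}w$ ideal probes either meet an exceptional slice or differ from the actual probe. Each changes its summand by at most $4BK\le4\Lambda^3$. For every other probe, $|\xi_t(W)-\xi_t(N_0)|\le4K\Lambda^{-7}$, and the summand is $2K$-Lipschitz in $\xi_t\in[-B,B]$. Thus, for all feasible $u,v$,

$$|\Phi_W(u,v)-\Phi^\circ_{N_0}(u,v)|\le36\Lambda^{-6}+8\Lambda^{-5}\le\theta.$$

By (14), a maximizer of $\Phi_W$ satisfies $A[u,v]\ge1/4-9\theta=0.16$. In both cases, Cauchy–Schwarz gives $A[u,v]\le(\sum_k\|N_0^\top u_k\|_2^2)^{1/2}$. Consequently,

$$\operatorname{tr}(N^\top\Gamma N)=\sum_k\|N^\top u_k\|_2^2\ge(0.16-\Lambda^{-8})^2\ge1/64.$$

*Step 4: rounding.* The matrix $\Gamma$ is positive semidefinite with trace at most one. Its eigenvalues after the first $128r$ are at most $1/(128r)$. Since $\|N\|_2^2\le r$, they contribute at most $1/128$ to the trace above. One of the first $128r$ unit eigenvectors, say $f_0$, therefore satisfies $\|N^\top f_0\|_2\ge128^{-1/2}\ge1/12$.

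Let $f$ be its truncation to matrix rank $600r$. Then $\|f\|_2\le1$, and $f_0-f$ has operator norm at most $(600r)^{-1/2}$ as a $D_1\times D_2$ matrix. Every unit element of $U_2$ has matrix rank at most $r$, and hence nuclear norm at most $\sqrt r$. It follows that

$$\|N^\top(f_0-f)\|_2\le\|P_{U_2}(f_0-f)\|_2\le600^{-1/2}<1/24.$$

Thus $\|N^\top f\|_2\ge1/24$. ∎
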